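# Almost sure convergence for the extremes of stationary normal random fields with arbitrarily slow decay of covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stationary normal random field on $\mathbb Z^d$ whose covariance tends to zero, with no condition on the rate or regularity of the decay. We prove that the locations and spacings of its largest values satisfy the same almost sure limit theorem as those of independent variables. For $d\ge2$, the sides of the averaging rectangle must have comparable logarithms. Under the same restriction, the maximum satisfies the almost sure Gumbel theorem with a random centering computed from the sample. We also prove that the maxima over the cubes of sides $1,\dots,n$ set $(d+o(1))\log n$ records almost surely, which for $d=1$ is Rényi's law. Examples show that the locations need not converge in distribution, and that stationarity, the random centering and the restriction on the sides cannot be dropped.

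## 1. Introduction

An almost sure limit theorem recovers a limit law from one realization, by averaging over the sample size with logarithmic weights. Brosamler (1988) and Schatte (1988) found such a theorem for sums. Maxima of independent variables were treated by Fahrner and Stadtmüller (1998), Cheng, Peng and Qi (1998) and Berkes and Csáki (2001). For the partial maxima $M_k$ of independent standard normal variables, the result is
$$
\frac1{\log n}\sum_{k\le n}\frac1k\,1_{\{a_k(M_k-b_k)\le x\}}\to\exp(-e^{-x})\quad a.s.,\tag{1}
$$
where $a_k=\sqrt{2\log k}$ and $b_k=a_k-(\log\log k+\log4\pi)/(2a_k)$.

Csáki and Gonchigdanzan (2002) proved (1) for stationary normal sequences whose covariances satisfy $r_n\log n\,(\log\log n)^{1+\epsilon}=O(1)$. Chen and Lin (2006) treated nonstationary sequences, and Lin (2009) considered a class of strongly dependent ones. Choi (2010) and Tan and Wang (2014) obtained versions for normal fields. Pereira and Tan (2017) worked with general fields under a quantitative mixing condition, later amended by Zheng and Tan (2023).

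Our starting point is Example 3.1 of Pereira and Tan (2017). It is a stationary normal field whose covariance has the slowly decaying envelope $(\log n_1\log n_2)^{-1/2}$, and it is handled by showing that large correlations are sparse. We ask what remains of the almost sure theorem when the covariance is only known to tend to zero.

In distribution, slow decay destroys the Gumbel law. The two parts of the next proposition are due to Berman (1964) and to Mittal and Ylvisaker (1975).

**Proposition 1.1.** *Consider a stationary standardized normal sequence with covariances $r_n$.*

*(i) If $r_n\log n\to0$, then $P(a_n(M_n-b_n)\le x)\to\exp(-e^{-x})$.*

*(ii) If $r_n$ is convex and tends to zero, and $r_n\log n$ eventually increases to infinity, then $(M_n-\sqrt{1-r_n}\,b_n)/\sqrt{r_n}$ is asymptotically standard normal.*

Li and Muirhead (2026) extended the normal limit to fields with asymptotically flat covariance. For regular covariances, a linear statistic can be subtracted from the maximum to remove the long-range effect; see Mittal and Ylvisaker (1976), McCormick (1980) and Ho and McCormick (1999). Under $r_n\to0$ alone, Pickands (1967) proved the first-order law $M_n/a_n\to1$. As for records, Rényi (1962) showed that $n$ independent observations from a continuous law contain asymptotically $\log n$ of them, almost surely. Haiman and Puri (1993) coupled the records of normal sequences with those of independent ones under quantitative covariance conditions.

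We show that, for stationary normal fields, convergence of the covariance to zero already determines the pathwise behaviour of the extremes on the Gumbel scale, up to a random shift of level. For $d\ge2$ we average over rectangles whose sides have comparable logarithms. There is in general no distributional limit from which this theorem could be derived. For sums, almost sure limits without distributional ones go back to Berkes, Dehling and Móri (1991).

We use the following notation. For a vector $\mathbf k$ of positive integers, $\mathbf R_{\mathbf k}=\prod_{c=1}^d\{1,\dots,k_c\}$, $|\mathbf k|=k_1\cdots k_d$ and $a_{\mathbf k}=\sqrt{2\log|\mathbf k|}$. Operations on vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, $\|\cdot\|$ is the maximum norm and $\sharp$ is cardinality. The values of the field on $\mathbf R_{\mathbf k}$ are $M_{\mathbf k}=M^{(1)}_{\mathbf k}>M^{(2)}_{\mathbf k}>\cdots$, and $\mathbf L^{(j)}_{\mathbf k}$ is the site of $M^{(j)}_{\mathbf k}$.

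Section 2 states the results, and Section 3 examines their hypotheses through examples. The proofs are in Appendices A and B.

## 2. Main results

Let $\mathbf X=\{X_{\mathbf i}\}_{\mathbf i\in\mathbb Z^d}$ be a stationary standardized normal field. Our only dependence condition is
$$
r_{\mathbf i}:=E(X_{\mathbf 0}X_{\mathbf i})\to0\quad\text{as }\|\mathbf i\|\to\infty.\tag{2}
$$
It implies $\bar r:=\sup_{\mathbf i\ne\mathbf 0}|r_{\mathbf i}|<1$, because $|r_{\mathbf i}|=1$ would give $|r_{n\mathbf i}|=1$ for all $n$. In particular there are almost surely no ties.

**Definition 2.1.** We write $\mathbf n\to_*\infty$ if $\min_cn_c\to\infty$ and $\max_c\log n_c/\min_c\log n_c$ stays bounded.

For $d=1$ this just means $n\to\infty$. For $d=2$ it allows $n_1^{1/C}\le n_2\le n_1^C$ with any fixed $C$.

The spacings and locations of the largest values form the sequence
$$
\Pi_{\mathbf k}=\Big(a_{\mathbf k}\big(M^{(j)}_{\mathbf k}-M^{(j+1)}_{\mathbf k}\big),\ \mathbf L^{(j)}_{\mathbf k}/\mathbf k\Big)_{j\ge1}
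$$
in the product space $([0,\infty)\times[0,1]^d)^{\mathbb N}$. Undefined entries are set to zero. Let $\Pi=(\gamma_j,\ell_j)_{j\ge1}$ consist of independent variables, with $\gamma_j$ exponential of mean $1/j$ and $\ell_j$ uniform on $[0,1]^d$. These are the spacings and locations of a Poisson process with intensity $e^{-x}dx\,d\ell$.

**Theorem 2.1.** *Let $\mathbf X$ be a stationary standardized normal field satisfying (2). With probability one, for every bounded continuous $f$ and along every sequence $\mathbf n\to_*\infty$,*
$$
\frac1{\log n_1\cdots\log n_d}\sum_{\mathbf k\in\mathbf R_{\mathbf n}}\frac{f(\Pi_{\mathbf k})}{|\mathbf k|}\to Ef(\Pi).\tag{3}
$$
*The same holds along cubes: $(\log n)^{-1}\sum_{k\le n}k^{-1}f(\Pi_{k\mathbf 1})\to Ef(\Pi)$.*

The almost sure Gumbel theorem follows, with nonconstant levels as in Pereira and Tan (2017). The centering is an estimator of the type introduced by Weissman (1978).

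**Corollary 2.1.** *Let $\mathbf X$ be as in Theorem 2.1. There are nonrandom integers $m_{\mathbf k}$, depending on the covariance and tending to infinity with $\|\mathbf k\|$, with the following property. For continuous $g:[0,1]^d\to\mathbb R$ put*
$$
B_{\mathbf k}=M_{\mathbf k}^{(m_{\mathbf k}+1)}+\frac{\log m_{\mathbf k}}{a_{\mathbf k}},\qquad
u_{\mathbf k,\mathbf i}=B_{\mathbf k}+\frac{g(\mathbf i/\mathbf k)}{a_{\mathbf k}},\qquad
\tau=\int_{[0,1]^d}e^{-g}.
$$
*Then, as $\mathbf n\to_*\infty$,*
$$
\frac1{\log n_1\cdots\log n_d}\sum_{\mathbf 1\ne\mathbf k\in\mathbf R_{\mathbf n}}\frac1{|\mathbf k|}\,1_{\{X_{\mathbf i}\le u_{\mathbf k,\mathbf i}\text{ for all }\mathbf i\in\mathbf R_{\mathbf k}\}}\to e^{-\tau}\quad a.s.
$$

For $d=1$ and $g\equiv x$, this says that (1) holds under $r_n\to0$ once $b_k$ is replaced by $B_k$.

The second theorem involves no normalization. Let
$$
N(n)=\sharp\{2\le k\le n:M_{k\mathbf 1}>M_{(k-1)\mathbf 1}\}.
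$$

**Theorem 2.2.** *Let $\mathbf X$ be a stationary standardized normal field satisfying (2). Then $N(n)/\log n\to d$ almost surely. In particular, Rényi's law of records holds for every stationary standardized normal sequence with $r_n\to0$.*

**Remark 2.1.** The proof of Theorem 2.1 has two parts. First, integration by parts in a small independent component of the field shows that every pathwise limit has exponential spacings and exchangeable locations. Second, Jensen's inequality shows that nonuniform locations would make the maximum grow faster than the first-order law permits.

Splitting off a small independent component to identify an extremal process is an idea of Biskup and Louidor (2016), who combine it with a theorem of Liggett (1978). The second part is modelled on the local entropy averages of Hochman and Shmerkin (2012). Since (2) gives no rate, summable error probabilities require a separate argument, which is Lemma A.3.

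## 3. Slowly decaying covariances

The results of Section 2 do not contain the earlier theorems for nonstationary fields with nonrandom levels. Without a rate of decay, neither feature can be retained.

**Example 3.1.** Let $r_n=(1+\log(1+|n|))^{-1/2}$.

(i) For the stationary normal sequence with this covariance, (1) fails for every nonrandom choice of the $b_k$.

(ii) The field on $\mathbb Z^2$ whose rows are independent copies of this sequence satisfies (2). For this field, (3) fails along some sequence with $n_1,n_2\to\infty$.

The next example shows that Theorem 2.1 has no distributional counterpart.

**Example 3.2.** There is a stationary standardized normal sequence with $r_n\downarrow0$ for which $L^{(1)}_n/n$ does not converge in distribution.

Finally, stationarity is needed at every rate slower than Berman's.

**Example 3.3.** Let $1>\rho_n\downarrow0$ and $\rho_n\log n\to\infty$. There is a nonstationary standardized normal sequence, with $|E(X_iX_j)|\le\rho_{|i-j|}$ for $i\ne j$, for which (3) fails.

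## Appendix A: Proofs for Section 2

Put $\mathfrak n(\delta)=\sharp\{\mathbf i:|r_{\mathbf i}|>\delta\}$, which is finite by (2). For a finite set $A$ of sites, let $a(A)=\sqrt{2\log\sharp A}$ and $M(A)=\max_AX_{\mathbf i}$.

Let $T$ be a large parameter and $\lambda=\log T$. A quantity is *negligible* if it is $O(\lambda^{-l})$ for every $l$, uniformly in the boxes and levels concerned. Negligible quantities are summable over $T=2,4,8,\dots$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants $c,C$ do not depend on $T$.

Let $\eta=\eta_T$ tend to zero so slowly that, for large $T$,
$$
8\eta^{-4}\,\mathfrak n(\eta^4/8)\le\lambda,\qquad\text{and}\qquad\eta^2\log\lambda\to\infty.\tag{4}
$$
Set
$$
\varepsilon=\frac{\eta^2\log\lambda}{T},\qquad h=\frac{\sqrt\eta\,\log\lambda}{\sqrt T},\qquad K=\lfloor\lambda^{1/20}\rfloor .
$$
Then $\varepsilon T\to\infty$, $h\sqrt T\to\infty$, $h\sqrt T=o(\log\lambda)$ and $\varepsilon\sqrt T=o(h)$.

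Let $\mathbf W$ be an independent copy of $\mathbf X$, and define
$$
\mathbf Y=\sqrt{1-\varepsilon}\,\mathbf X-\sqrt\varepsilon\,\mathbf W,\qquad
\mathbf G=\sqrt\varepsilon\,\mathbf X+\sqrt{1-\varepsilon}\,\mathbf W.\tag{5}
$$
Thus $\mathbf Y$ and $\mathbf G$ are independent, both have the law of $\mathbf X$, and $\mathbf X=\sqrt{1-\varepsilon}\,\mathbf Y+\sqrt\varepsilon\,\mathbf G$.

We begin with three lemmas that serve both theorems.

**Lemma A.1.** *Let $\log\sharp A\asymp T$ and $0<\delta<1$.*

*(i) With probability at least $1-e^{-cT}$, we have $\max_A|X_{\mathbf i}|\le(1+\delta)a(A)$, and the $K$ largest values on $A$ exceed $(1-\delta)a(A)$.*

*(ii) W.o.p., any two sites $\mathbf i\neq\mathbf i'$ of these $K$ values satisfy $|r_{\mathbf i-\mathbf i'}|\le\eta$.*

*(iii) Let $S\subset A$ have at most $K$ sites and be a function of $\mathbf X$, or a function of $\mathbf Y$. Then w.o.p. $|X_{\mathbf i}-Y_{\mathbf i}|\le h/2$ on $S$.*

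**Proof:** (i) The upper bound is a union bound. For the lower bound, choose greedily at least $\sharp A/\mathfrak n(\delta)$ sites with pairwise correlations at most $\delta$, and split them into $K$ nearly equal parts. By the Sudakov–Fernique inequality, the maximum of each part has mean at least $(\sqrt{1-\delta}-o(1))a(A)$. Gaussian concentration, applied to each part, gives the claim.

(ii) At most $\lambda\,\sharp A$ pairs have $|r_{\mathbf i-\mathbf i'}|>\eta$. For each of them,
$$
P\big(X_{\mathbf i}+X_{\mathbf i'}>2(1-\delta)a(A)\big)\le(\sharp A)^{-2(1-\delta)^2/(1+\bar r)} .
$$
Use (i) with $\delta$ so small that $2(1-\delta)^2>1+\bar r$.

(iii) If $S$ is a function of $\mathbf X$, it is independent of $\mathbf W$. We have $|X_{\mathbf i}-Y_{\mathbf i}|\le\varepsilon|X_{\mathbf i}|+\sqrt\varepsilon|W_{\mathbf i}|$. The first term is $o(h)$ w.o.p., by (i). The second exceeds $h/4$ somewhere on $S$ with probability at most
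$$
2Ke^{-h^2/(32\varepsilon)}=2K\lambda^{-1/(32\eta)},
$$
which is negligible. In the other case use $\mathbf G$ in place of $\mathbf W$. ∎

**Lemma A.2.** *Let $Z$ be a normal vector indexed by a finite ordered set, with means $\mu_i$ and covariances $\sigma^2\Gamma_{ii'}$, where $|\Gamma_{ii'}|\le1$. Suppose that $\Gamma_{ii'}\le\rho$ for $i\ne i'$ and $\Gamma_{ii}\ge\rho+\beta$, with $\beta>0$. Fix $m\ge1$, $u\in\mathbb R$ and $b\ge0$. For $y>0$, let $\mathcal N_y(Z)$ be one of the sets*
$$
\text{(a)}\ \{i:Z_i\ge Z^{(m)}-y\},\qquad\text{(b)}\ \{i:Z_i\ge u-y,\ \max_{i'\le i}Z_{i'}\le u+y\},
$$
*where $Z^{(m)}$ is the $m$th largest coordinate. Let $N_y(Z)$ count the $i\in\mathcal N_y(Z)$ with $Z_i-\mu_i\le b\sigma^2+y$. Then, for every integer $l\geq1$,*
$$
EN_y(Z)^l\le\exp\{C(1+by+y^2/\sigma^2)\},\qquad C=C(l,m,\beta).
$$

**Proof:** Put $t=3y/\beta$. For an index $i$, let $Z'=Z+t\Gamma_{i\cdot}$.

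In case (a), let $\mathcal T(z)$ consist of the indices $i$ such that at most $m-1$ other coordinates of $z$ are at least $z_i$. In case (b), let it consist of the first index, if any, at which $z$ exceeds $u+y+t\rho$. In both cases $\sharp\mathcal T(z)\le m$.

The shift raises coordinate $i$ by at least $t\rho+3y$, and every other coordinate by at most $t\rho$. Hence $i\in\mathcal N_y(Z)$ implies $i\in\mathcal T(Z')$. No coordinate moves by more than $t$, so $N_y(Z)\le N_{y+2t}(Z')$.

For $F\ge0$ the Cameron–Martin formula gives
$$
EF(Z)=E\Big[F(Z')\exp\Big(-\frac{t(Z_i-\mu_i)}{\sigma^2}-\frac{t^2\Gamma_{ii}}{2\sigma^2}\Big)\Big].
$$
Take $F(z)=1_{\{i\in\mathcal T(z)\}}N_{y+2t}(z)^{l-1}$. Restrict the right side to the event that $i$ is counted by $N_y(Z)$, and sum over $i$. This yields
$$
EN_y(Z)^l\le m\exp\{tb+(ty+t^2/2)/\sigma^2\}\,EN_{y+2t}(Z)^{l-1}.
$$
Induction on $l$ completes the proof. ∎

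Apply the lemma to $\mathbf X$ on a set $A$ with $\log\sharp A\asymp T$. Take $\sigma=1$ and $b=C\sqrt T$, with $C$ so large that $(\sharp A)^lP(M(A)>b)\le1$. Since $h\sqrt T=o(\log\lambda)$, we obtain in both cases
$$
E\big(\sharp\mathcal N_h(\mathbf X)\big)^l\le\lambda^{o(1)}\ \text{ for every }l,\qquad\text{and so}\qquad\sharp\mathcal N_h(\mathbf X)\le K\ \text{ w.o.p.}\tag{6}
$$
The same holds for $\mathbf Y$.

**Lemma A.3.** *Let $(S_s)$ be a family of $J\asymp T$ nonrandom sets, each with at most $K$ sites. Suppose that no site belongs to more than $\lambda$ of them. For large $T$ there are a set $\mathcal J$, containing all but at most $\sqrt T$ of the indices, and finite sets of sites $V_s$, $s\in\mathcal J$, such that the $\sigma$-fields $\mathcal G_s=\sigma(G_{\mathbf i}:\mathbf i\in V_s)$ have the following properties.*

*(i) $\operatorname{Var}E(G_{\mathbf i}\mid\mathcal G_s)\le\eta^4$ for $\mathbf i\in S_s$.*

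*(ii) If each $\xi_s$ is a function of $(G_{\mathbf i})_{\mathbf i\in V_s\cup S_s}$, then for $l\ge2$,*
$$
\Big\|\frac1J\sum_{s\in\mathcal J}\big(\xi_s-E(\xi_s\mid\mathcal G_s)\big)\Big\|_{L^l}\le C_l\,\lambda^{-1/4}\max_s\|\xi_s\|_{L^l}.
$$

**Proof:** Regard the $G_{\mathbf i}$ as unit vectors in $L^2$. Suppose that $n$ of them have inner product greater than $\eta^2/2$ with a given unit vector. Their sum satisfies
$$
\frac{n^2\eta^4}4\le\Big\|\sum G_{\mathbf i}\Big\|_{L^2}^2\le n\,\mathfrak n(\eta^4/8)+\frac{n^2\eta^4}8 .
$$
By (4), $n\le\lambda$.

Put $k=\lceil\sqrt\lambda\rceil$, and consider a subspace of dimension at most $kK$. Its unit sphere has a $1/2$-net with at most $5^{kK}$ elements. If the projection of $G_{\mathbf i}$ on the subspace has norm greater than $\eta^2$, then $G_{\mathbf i}$ has inner product greater than $\eta^2/2$ with an element of the net. There are therefore at most $5^{kK}\lambda$ such sites. They meet at most $5^{kK}\lambda^2=T^{o(1)}$ of the sets $S_s$, because $kK=o(\log T)$.

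As long as more than $\sqrt T$ indices are unused, we can thus select an ordered group of $k$ of them, one at a time, as follows. Each new index $s$ is chosen so that (i) holds, with $V_s$ the union of the earlier sets in its group. Let $\mathcal J$ be the union of the groups.

Within a group, the summands in (ii) are martingale differences. By Burkholder's inequality, their sum has $L^l$ norm at most $C_l\sqrt k\max_s\|\xi_s\|_{L^l}$. There are at most $J/k$ groups, so the triangle inequality gives (ii). ∎

For $s\in\mathcal J$ and $\mathbf i\in S_s$, write $G^\perp_{\mathbf i}=G_{\mathbf i}-E(G_{\mathbf i}\mid\mathcal G_s)$, and let $\Gamma$ be the covariance matrix of these variables. By (i),
$$
|\Gamma_{\mathbf i\mathbf i'}-r_{\mathbf i-\mathbf i'}|\le\eta^4,\qquad\text{and w.o.p.}\quad\max_{\mathbf i\in S_s}|G_{\mathbf i}-G^\perp_{\mathbf i}|\le\sqrt{\eta\varepsilon T}.\tag{7}
$$
Indeed, the last bound fails with probability at most $2K\lambda^{-1/(2\eta)}$. We shall apply Lemma A.3 and (7) conditionally, to sets that are independent of $\mathbf G$.

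### A random dyadic grid

Let $\omega=(\omega_l)_{l\ge0}$ be independent uniform elements of $\{0,1\}^d$, independent of all the fields. For a vector $\mathbf q$ of positive integers, put
$$
v_c(\mathbf q)=\sum_{l<q_c}2^l\omega_{l,c},\qquad Q_{\mathbf q}=\prod_{c=1}^d\{0,\dots,2^{q_c}-1\}-\mathbf v(\mathbf q).
$$
Each box $Q_{\mathbf q}$ contains the origin.

The *address* of $\mathbf i\in Q_{\mathbf q}$ is the sequence of binary digits of $(\mathbf i+\mathbf v(\mathbf q))/2^{\mathbf q}$, ending in zeros. It belongs to $\Omega=(\{0,1\}^d)^{\mathbb N}$. The box $Q_{\mathbf q-w\mathbf 1}$ consists of the sites whose first $w$ digits agree with those of the origin. By stationarity,
$$
\text{the shifted field }\{X_{\mathbf i-\mathbf v(\mathbf q)}\}_{\mathbf i}\text{ is independent of }\omega,\tag{8}
$$
and likewise for $\mathbf Y$.

Consider the compact space $\mathcal E=([0,\infty]\times\Omega)^{\mathbb N}\times\Omega$, with points $z=((\gamma_j,\ell_j)_{j\ge1},o)$. Define $z_{\mathbf q}\in\mathcal E$ as follows:

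- $\gamma_j$ is $a(Q_{\mathbf q})$ times the difference between the $j$th and $(j+1)$th largest values of $\mathbf X$ on $Q_{\mathbf q}$;
- $\ell_j$ is the address of the $j$th largest value;
- $o$ is the address of the origin.

Undefined entries are again zero. Let $\nu^*$ be the law on $\mathcal E$ under which all coordinates are independent, $j\gamma_j$ is standard exponential, and $\ell_j$ and $o$ are uniform.

**Proposition A.1.** *Fix $\theta\in(0,1/2)$, $\delta>0$ and $f\in C(\mathcal E)$. For $J=\lfloor\theta T\rfloor$ and $\mathbf q\in[2\theta T,T]^d$, let $\nu$ be the empirical measure of the points $z_{\mathbf q-s\mathbf 1}$, $0\le s<J$. Then $|\nu(f)-\nu^*(f)|\le\delta$ w.o.p., uniformly in $\mathbf q$.*

In its proof we abbreviate $Q_s=Q_{\mathbf q-s\mathbf 1}$, $z_s=z_{\mathbf q-s\mathbf 1}$ and $a_s=a(Q_s)\asymp\sqrt T$. We test $\nu$ against three families of functions.

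For the first family, fix $m\ge1$. Call a vector $\phi=(\phi_1,\dots,\phi_m)$ of functions of $(x,\ell)\in[0,\infty]^m\times\Omega^m$ *admissible* if it has one of two forms:

- **(α)** every component equals $1-\exp(-t\min_jx_j)$, for some $t>0$;
- **(β)** one component equals $\varphi(x)\chi(\ell)$, with $\varphi\in C_c^\infty((0,\infty)^m)$ and $\chi$ continuous, and the others vanish.

For $z\in\mathcal E$ put $x_j=\gamma_j+\dots+\gamma_m$, $j\le m$, and
$$
\mathcal A\phi(z)=\sum_\pi\sum_{j=1}^m(\partial_{x_j}\phi_j-\phi_j)(x_\pi,\ell_\pi).
$$
Here $\pi$ runs over the permutations of $\{1,\dots,m\}$, and $x_\pi,\ell_\pi$ are the permuted vectors. In case (α), the expression equals $m!\{(m+t)e^{-t\gamma_m}-m\}$ when there are no ties, and we use this formula everywhere. In both cases $\mathcal A\phi\in C(\mathcal E)$.

**Lemma A.4.** *For admissible $\phi$ and $\delta>0$, we have $|\nu(\mathcal A\phi)|\le\delta$ w.o.p.*

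**Proof:** *Step 1: candidate sites.* Let $S_s^0$ be the set of $\mathbf i\in Q_s$ with $Y_{\mathbf i}\ge Y^{(m+1)}-h$, where order statistics are taken over $Q_s$. Call $s$ *regular* if

- $\sharp S_s^0\le K$;
- $|r_{\mathbf i-\mathbf i'}|\le\eta$ for distinct $\mathbf i,\mathbf i'\in S^0_s$;
- $S_s^0\cap Q_{s+\lfloor\lambda\rfloor}=\emptyset$.

The first two conditions hold w.o.p. by (6) and Lemma A.1(ii). By (8), the first holds and the third fails with probability at most $K2^{-d\lfloor\lambda\rfloor}$. So each $s$ is regular w.o.p.

Put $S_s=S_s^0$ for regular $s$, and $S_s=\emptyset$ otherwise. By the third condition, no site lies in more than $\lambda$ of these sets. We apply Lemma A.3 conditionally on $(\mathbf Y,\omega)$, and write $E_s$ for expectation given $\mathbf Y$, $\omega$ and $\mathcal G_s$.

*Step 2: integration by parts.* Let $s\in\mathcal J$ be regular. For an ordered tuple $I=(\mathbf i_1,\dots,\mathbf i_m)$ of distinct sites of $S_s$, let $\ell^I$ be their addresses, and put
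$$
x^I_j=a_s\Big(X_{\mathbf i_j}-\max_{\mathbf i\in S_s\setminus I}X_{\mathbf i}\Big),\qquad F_{I,j}=\phi_j(x^I,\ell^I)\,1_{\{\min x^I>0\}}.
$$
The function $F_{I,j}$ is Lipschitz in $(X_{\mathbf i})_{\mathbf i\in S_s}$. Away from ties, which have conditional probability zero, it is smooth and depends locally on at most $m+1$ coordinates.

The conditional covariance of $(X_{\mathbf i})_{\mathbf i\in S_s}$ is $\varepsilon\Gamma$. By regularity and (7), $\Gamma$ is entrywise within $2\eta$ of the identity matrix. Gaussian integration by parts gives
$$
\begin{aligned}
E_s(G^\perp_{\mathbf i_j}F_{I,j})
&=\sqrt\varepsilon\,E_s\sum_{\mathbf i\in S_s}\Gamma_{\mathbf i_j\mathbf i}\frac{\partial F_{I,j}}{\partial X_{\mathbf i}}\\
&=a_s\sqrt\varepsilon\,E_s\Big[1_{\{\min x^I>0\}}\big(\partial_{x_j}\phi_j(x^I,\ell^I)+O(\eta)\big)\Big].
\end{aligned}
$$
Exactly $m!$ tuples have $\min x^I>0$. Therefore
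$$
\xi_s=\sum_{I:\min x^I>0}\ \sum_{j=1}^m\Big(\partial_{x_j}\phi_j(x^I,\ell^I)-\phi_j(x^I,\ell^I)\frac{G^\perp_{\mathbf i_j}}{a_s\sqrt\varepsilon}\Big)
$$
satisfies $E_s\xi_s=O(\eta)$. Put $\xi_s=0$ for all other $s$.

Since $a_s\sqrt\varepsilon\to\infty$, we have $\|\xi_s\|_{L^l}\le C_lK$, also conditionally on $(\mathbf Y,\omega)$. Now $K\lambda^{-1/4}\le\lambda^{-1/5}$, so Lemma A.3(ii) and Markov's inequality with arbitrary $l$ give
$$
\Big|\frac1J\sum_s\xi_s\Big|\le\delta\quad\text{w.o.p.}\tag{9}
$$

*Step 3: comparison with $\mathcal A\phi$.* Apply Lemma A.1(iii) to the $m+1$ highest sites of $\mathbf Y$ in $Q_s$, and then to those of $\mathbf X$. W.o.p., $X^{(m+1)}\ge Y^{(m+1)}-h/2$, and the $m+1$ highest sites of $\mathbf X$ lie in $S_s^0$. By Lemma A.1(i), w.o.p. $|X_{\mathbf i}/a_s-1|\le\delta$ at these sites.

Let $H_s$ be the event that $s$ is not regular, or one of these statements fails, or $s\in\mathcal J$ and the last bound in (7) fails. Its probability is negligible. By (5),
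$$
\frac{G^\perp_{\mathbf i}}{a_s\sqrt\varepsilon}=\frac{X_{\mathbf i}}{a_s}+\frac{\sqrt{1-\varepsilon}\,W_{\mathbf i}}{a_s\sqrt\varepsilon}-\frac{G_{\mathbf i}-G^\perp_{\mathbf i}}{a_s\sqrt\varepsilon}.
$$
Hence, for $s\in\mathcal J$ and outside $H_s$,
$$
|\xi_s-\mathcal A\phi(z_s)|\le C(\delta+\zeta_s),\qquad\zeta_s=(\varepsilon T)^{-1/2}\sum|W_{\mathbf i}|,
$$
where the sum is over the $m$ highest sites of $\mathbf X$ in $Q_s$.

By the Cauchy–Schwarz inequality, $J^{-1}\sum_s(1+|\xi_s|)1_{H_s}$ has negligible mean, so it is at most $\delta$ w.o.p. At most $\sqrt T$ indices lie outside $\mathcal J$. Together with (9), this gives
$$
|\nu(\mathcal A\phi)|\le C(\delta+\bar\zeta)\quad\text{w.o.p.},\qquad\bar\zeta=\frac1J\sum_s\zeta_s,\tag{10}
$$
with $C$ independent of $\delta$.

Finally, $\nu$ is a function of $(\mathbf X,\omega)$, and $E(\bar\zeta\mid\mathbf X,\omega)\le m(\varepsilon T)^{-1/2}\to0$. So $P(\bar\zeta\le\delta\mid\mathbf X,\omega)\ge1/2$ for large $T$. It follows that $P(|\nu(\mathcal A\phi)|>2C\delta)$ is at most twice the probability that (10) fails. Since $\delta$ is arbitrary, the lemma follows. ∎

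For the other two families, fix $w\ge1$. Let $[o]_w$ be the cylinder of addresses that share their first $w$ digits with $o$. For a cylinder $U$ of depth $w$, and a continuous function $f_0$ of $(\gamma_j,\ell_j)_{j\geq1}$, put
$$
\psi(z)=f_0\cdot\big(1_{\{o\in U\}}-2^{-dw}\big),\qquad D_w(z)=\sum_{j\ge1}\gamma_j1_{\{\ell_1,\dots,\ell_j\notin[o]_w\}}.
$$
The function $\psi$ is continuous, and $D_w$ is nonnegative and lower semicontinuous.

**Lemma A.5.** *For $\delta>0$, w.o.p. $|\nu(\psi)|\le\delta$ and $\nu(D_w)\le dw\log2+\delta$.*

**Proof:** Condition on the shifted field in (8). Then $f_0(z_s)$ is determined by the first $s$ digits of the origin's address in $Q_0$. The other factor of $\psi(z_s)$ is centered and depends only on the next $w$ digits. So the $\psi(z_s)$ are bounded martingale differences along each residue class modulo $w$. Azuma's inequality proves the first claim.

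For the second, note that $D_w(z_s)=a_s(M(Q_s)-M(Q_{s+w}))$. Write $M(Q_s)=a_s+e_s$. Since $a_s^2-a_{s+w}^2=2dw\log2$,
$$
a_s(a_s-a_{s+w})=dw\log2+O(1/T).
$$
As $a_s$ is monotone, summation by parts gives
$$
\Big|\sum_{s<J}a_s(e_s-e_{s+w})\Big|\le C\sqrt T\max_{s<J+w}|e_s|.
$$
By Lemma A.1(i), for every $\delta'>0$ the last maximum is at most $\delta'\sqrt T$ w.o.p. Divide by $J$ and take $\delta'$ small. ∎

**Lemma A.6.** *Let $\mu$ be a probability measure on $\mathcal E$ with $\mu(\mathcal A\phi)=0$, $\mu(\psi)=0$ and $\mu(D_w)\le dw\log2$ for all functions in the three families. Then $\mu=\nu^*$.*

**Proof:** The functions (α) give $\mu(e^{-t\gamma_m})=m/(m+t)$ for all $t>0$. Thus $0<\gamma_m<\infty$ almost surely, for every $m$.

Fix $m$ and let $\pi$ be an independent uniform permutation. By the functions (β), the signed measure
$$
e^{x_1+\dots+x_m}\,E\big[\chi(\ell_\pi);\,x_\pi\in dx\big]
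$$
has zero distributional gradient on $(0,\infty)^m$. It is therefore a multiple of Lebesgue measure. So $x_\pi$ consists of independent standard exponential variables and is independent of $\ell_\pi$.

The order statistics of $x_\pi$ are $x_1>\dots>x_m$, and its ranks are given by $\pi$. Hence $x$, $\pi$ and $\ell_\pi$ are independent. It follows that $(\ell_1,\dots,\ell_m)$ is exchangeable and independent of $(\gamma_1,\dots,\gamma_m)$. By Rényi's representation of exponential order statistics, the $j\gamma_j$ are independent and standard exponential.

This holds for every $m$. By de Finetti's theorem, the $\ell_j$ are conditionally independent with a common random law $\Lambda$ on $\Omega$. The functions $\psi$ show that $o$ is uniform and independent of the other coordinates. Consequently
$$
\mu(D_w)=E\sum_{j\ge1}\frac{(1-\Lambda([o]_w))^j}{j}=E\sum_U2^{-dw}\log\frac1{\Lambda(U)},
$$
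where $U$ runs over the cylinders of depth $w$.

By Jensen's inequality, the last sum is at least $dw\log2$, with equality only if all $\Lambda(U)$ equal $2^{-dw}$. The assumed upper bound forces equality almost surely, for every $w$. Thus $\Lambda$ is uniform. ∎

**Proof of Proposition A.1:** The probability measures $\mu$ with $|\mu(f)-\nu^*(f)|\ge\delta$ form a weakly compact set. By Lemma A.6, it is covered by open sets of the forms
$$
\{|\mu(\mathcal A\phi)|>\delta'\},\qquad\{|\mu(\psi)|>\delta'\},\qquad\{\mu(D_w)>dw\log2+\delta'\},
$$
with $\delta'>0$. Take a finite subcover. By Lemmas A.4 and A.5, $\nu$ lies in each of its members with negligible probability. ∎

**Proof of Theorem 2.1:** *Step 1: averages over dyadic boxes.* Fix $f\in C(\mathcal E)$ and $\theta$, and let $T$ run through the powers of $2$. Call $\mathbf q\in[2\theta T,T]^d$ bad if the bound of Proposition A.1 fails with $\delta=\theta$. By Markov's inequality and the Borel–Cantelli lemma, almost surely at most $\theta T^d$ vectors are bad, for all large $T$.

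Let $\mathbf p$ satisfy $\min_cp_c\ge\kappa\|\mathbf p\|$, and choose $T$ with $T/2<\|\mathbf p\|\le T$. For each $s<J$, the set $(\mathbf R_{\mathbf p}\cap[2\theta T,T]^d)-s\mathbf 1$ lies in $\mathbf R_{\mathbf p}$ and omits $O(\theta T^d)$ of its points. Averaging over $s$, we get for large $\mathbf p$
$$
\Big|\frac1{|\mathbf p|}\sum_{\mathbf q\in\mathbf R_{\mathbf p}}f(z_{\mathbf q})-\nu^*(f)\Big|\le C(\kappa,f)\,\theta .
$$
Let $f$ run through a countable dense set, and let $\theta$ tend to zero along a sequence. We conclude that, almost surely, the empirical measure of $(z_{\mathbf q})_{\mathbf q\in\mathbf R_{\mathbf p}}$ converges to $\nu^*$ whenever the $p_c$ tend to infinity with bounded ratios. Fix a realization of $(\mathbf X,\omega)$ with this property.

*Step 2: the rectangles $\mathbf R_{\mathbf k}$.* Let $\mathbf n\to_*\infty$, and choose $\mathbf k\in\mathbf R_{\mathbf n}$ at random with probability proportional to $1/|\mathbf k|$. Fix $w\geq1$ and put
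$$
\mathbf q=\lceil\log_2\mathbf k\rceil+w\mathbf 1,\qquad\mathbf t=\mathbf k/2^{\mathbf q}\in(2^{-w-1},2^{-w}]^d.
$$
In total variation, the law of $\mathbf q$ is within $o(1)$ of the uniform law on $\mathbf R_{\lceil\log_2\mathbf n\rceil}$. As $\min_cq_c\to\infty$, and apart from the incomplete last blocks, the law of $\mathbf t$ given $\mathbf q$ tends to the law $\vartheta$ with density proportional to $1/(t_1\cdots t_d)$. By Step 1, $(z_{\mathbf q},\mathbf t)$ converges in law to $\nu^*\otimes\vartheta$.

Read addresses as points of $[0,1]^d$ through their binary expansions. If $o+\mathbf t<\mathbf 1$, then $\mathbf R_{\mathbf k}\subset Q_{\mathbf q}$, and $\Pi_{\mathbf k}$ is obtained from $z_{\mathbf q}$ by three operations:

- keep the points with $\ell_j\in(o,o+\mathbf t]$, and replace their locations by $(\ell_j-o)/\mathbf t$;
- add up the spacings between consecutive retained points;
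- multiply the spacings by $a_{\mathbf k}/a(Q_{\mathbf q})$, which tends to one in probability.

Under $\nu^*\otimes\vartheta$, the event $\{o+\mathbf t<\mathbf 1\}$ is a continuity set of probability at least $1-d2^{-w}$. On it, the first two operations are almost surely continuous. Their output has the law of $\Pi$, because the restriction of the Poisson process to a subrectangle is, after rescaling, a vertical translate of the same process.

By the continuous mapping theorem, every limit point of the left side of (3) is within $2d\,2^{-w}\sup|f|$ of $Ef(\Pi)$. Let $w\to\infty$. The conclusion does not involve $\omega$, so it holds for almost every $\mathbf X$.

For cubes, repeat both steps with $\mathbf q$ and $\mathbf k$ restricted to the diagonal. ∎

**Proof of Corollary 2.1:** First use a constant $m$ in place of $m_{\mathbf k}$, and assume $g>-\log m$. Only the $m$ largest values can then exceed their levels. The event in question is
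$$
\{\gamma_j+\dots+\gamma_m\le\log m+g(\ell_j)\text{ for all }j\le m\},
$$
evaluated at $\Pi_{\mathbf k}$. It is a continuity set for $\Pi$, with probability $(1-\tau/m)^m$.

Let $\Sigma_m(\mathbf n,g)$ be the weighted sum over $\mathbf R_{\mathbf n}$ of its indicator minus this probability. Put $L(\mathbf n)=\prod_c\log n_c$. By Theorem 2.1, almost surely $\Sigma_m(\mathbf n,g)=o(L(\mathbf n))$, uniformly over $\mathbf n$ with a given bound on $\max_c\log n_c/\min_c\log n_c$.

Let $(g_l)$ be dense in $C([0,1]^d)$. For $m\geq2$ choose integers $v_m\ge m$ with $\log v_{m+1}\ge m\log v_m$. Take them so large that, with probability at least $1-2^{-m}$,
$$
|\Sigma_{m-1}(\mathbf n,g_l)|+|\Sigma_m(\mathbf n,g_l)|\le L(\mathbf n)/m
$$
whenever $l\le m$, $g_l>-\log(m-1)$, $\|\mathbf n\|\ge v_m$ and $\max_c\log n_c\le m\min_c\log n_c$. Almost surely this holds for all large $m$. Set $m_{\mathbf k}=m$ for $v_m<\|\mathbf k\|\le v_{m+1}$, and $m_{\mathbf k}=1$ for $\|\mathbf k\|\le v_2$.

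Let $\mathbf n\to_*\infty$ with $v_m<\|\mathbf n\|\le v_{m+1}$, and put $\mathbf n'=\min(\mathbf n,v_m\mathbf 1)$. For $g=g_l$, the centered sum formed with $m_{\mathbf k}$ equals
$$
\Sigma_m(\mathbf n,g)-\Sigma_m(\mathbf n',g)+\Sigma_{m-1}(\mathbf n',g)+O(\log^dv_{m-1})=o(L(\mathbf n)).
$$
Since $(1-\tau/m_{\mathbf k})^{m_{\mathbf k}}\to e^{-\tau}$, the claim holds for each $g_l$. Monotonicity in $g$ extends it to all continuous $g$. ∎

### Records

The number of records is an unbounded function of $\Pi_{\mathbf k}$. Theorem 2.2 therefore needs a pathwise uniform integrability bound.

Let $T$ be an integer. Order the sites of $\mathbf R_{2^T\mathbf 1}$ so that $\|\mathbf i\|$ is nondecreasing. Put $y=T^{-1/2}$ and $u_p=py$. For $1\le p\le2dT$, let $\mathcal R_p$ be the set of sites whose value exceeds all earlier values and lies in $(u_{p-1},u_p]$.

**Lemma A.7.** *There is a constant $C$ such that, for every $\delta>0$, w.o.p.*
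$$
\sum_{p\in\mathcal P}\sharp\mathcal R_p\le C\sqrt{T\,\sharp\mathcal P}+\delta T\quad\text{for all }\mathcal P\subset\{1,\dots,2dT\}.
$$

**Proof:** We use sets of type (b) in Lemma A.2, with $u=u_p$. Let $S_p=\mathcal N_h(\mathbf Y)$ if this set has at most $K$ sites, and $S_p=\emptyset$ otherwise. A site of $S_p$ satisfies $|Y_{\mathbf i}-u_p|\le h$. It therefore lies in at most $2h\sqrt T+1\le\lambda$ of these sets. Apply Lemma A.3 conditionally on $\mathbf Y$.

For $p\in\mathcal J$, given $\mathbf Y$ and $\mathcal G_p$, the vector $(X_{\mathbf i})_{\mathbf i\in S_p}$ is normal. Its covariance is $\varepsilon\Gamma$, and its centered coordinates are $\sqrt\varepsilon\,G^\perp_{\mathbf i}$. Let $\widetilde N_p$ be the count $N_y$ of Lemma A.2(b) for this vector, with $\sigma^2=\varepsilon$ and $b=3d\sqrt T$.

By (7), that lemma applies with $\beta=(1-\bar r)/2$. Since $by=3d$ and $y^2/\varepsilon\to0$, the conditional mean of $\widetilde N_p^2$ is bounded. Also $\widetilde N_p^2\le K^2\le\lambda^{1/10}$. Lemma A.3(ii) gives
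$$
\sum_{p\in\mathcal J}\widetilde N_p^2\le C_1T\quad\text{w.o.p.}\tag{11}
$$

Next, $y\le h/2$ for large $T$, so $\mathcal R_p\subset\mathcal N_h(\mathbf X)$. By (6), $E(\sharp\mathcal R_p)^2\le\lambda^{o(1)}$, and $\sharp\mathcal R_p\le K$ w.o.p. By Lemma A.1(iii), w.o.p. $Y_{\mathbf i}\ge u_p-h$ on $\mathcal R_p$. By the same lemma, w.o.p. the first site with $Y_{\mathbf i}>u_p+h$, if there is one, has $X_{\mathbf i}>u_p$. That site then comes after all of $\mathcal R_p$. Using (6) for $\mathbf Y$, we conclude that $\mathcal R_p\subset S_p$ w.o.p.

Let $H_p$ be the event that this inclusion fails, or that $p\in\mathcal J$ and the last bound in (7) fails. Its probability is negligible. By the Cauchy–Schwarz and Markov inequalities, $\sum_p\sharp\mathcal R_p\,1_{H_p}\le\delta T/4$ w.o.p.

Let $\mathcal R_p^-=\{\mathbf i\in\mathcal R_p:W_{\mathbf i}\le0\}$. On this set, (5) gives $G_{\mathbf i}\le\sqrt\varepsilon\,u_p\le2d\sqrt{\varepsilon T}$. For $p\in\mathcal J$ and outside $H_p$, it follows that $\sqrt\varepsilon\,G^\perp_{\mathbf i}\le b\varepsilon$ there. Hence $\sharp\mathcal R_p^-\le\widetilde N_p$. For $p\notin\mathcal J$ and outside $H_p$ we have $\sharp\mathcal R_p\le K$, and these indices contribute at most $K\sqrt T$. By (11), w.o.p.
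$$
\sum_{p\in\mathcal P}\sharp\mathcal R_p^-\le\sqrt{C_1T\,\sharp\mathcal P}+\delta T/2\quad\text{for all }\mathcal P.\tag{12}
$$

Suppose that the inequality of the lemma fails with $C=2\sqrt{C_1}$, and choose a violating set $\mathcal P$ as a function of $\mathbf X$. The field $\mathbf W$ is symmetric and independent of $\mathbf X$. So, with conditional probability at least $1/2$, at least half of the sites of $\bigcup_{p\in\mathcal P}\mathcal R_p$ have $W_{\mathbf i}\le0$. In that case (12) fails. The probability of a violation is therefore negligible. ∎

**Proof of Theorem 2.2:** For real $t\ge1$ and $k=\lfloor2^t\rfloor$, put
$$
M(t)=M_{k\mathbf 1},\qquad\Delta(t)=N(2^t)-N(2^{t-1}),\qquad D(t)=a_{k\mathbf 1}\big(M_{k\mathbf 1}-M_{\lfloor k/2\rfloor\mathbf 1}\big).
$$
In terms of $\Pi_{k\mathbf 1}=(\gamma_j,\ell_j)_j$,
$$
\Delta=\sharp\Big\{j:\tfrac12<\|\ell_j\|<\min_{i<j}\|\ell_i\|\Big\},\qquad D=\sum_j\gamma_j1_{\{\min_{i\le j}\|\ell_i\|>1/2\}}.
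$$
Both functions are almost surely continuous at $\Pi$. Under the law of $\Pi$, the $\|\ell_j\|^d$ are uniform on $[0,1]$, so both have mean
$$
\sum_{j\ge1}\frac{(1-2^{-d})^j}j=d\log2 .
$$

Lemma A.1(i), the Borel–Cantelli lemma and monotonicity give $M(t)=\sqrt{2dt\log2}+o(\sqrt t)$ almost surely. Fix a realization for which this relation and Theorem 2.1 hold. We also require, for every $\delta>0$, the bound of Lemma A.7 for all large powers $T$ of $2$.

Choose $t$ uniformly in $[v,2v]$, and let $v\to\infty$. By Theorem 2.1 for cubes, $(\Delta(t),D(t))$ converges in law to $(\Delta(\Pi),D(\Pi))$. The telescoping argument of Lemma A.5 gives
$$
\frac1v\int_v^{2v}D(t)\,dt\to d\log2=ED(\Pi).
$$
Since $D\ge0$, it is uniformly integrable as $v\to\infty$. Given $\delta\in(0,1)$, we can therefore choose $A$ such that the set $I_v=\{t\in[v,2v]:\Delta(t)>A\}$ satisfies
$$
\int_{I_v}(1+D(t))\,dt\le\delta v\quad\text{for large }v.
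$$

Let $T$ be the power of $2$ in $[2v,4v)$. For $\theta\in[0,1)$, let $\mathcal P_\theta$ be the set of $p$ such that $(u_{p-1},u_p]$ meets $(M(t-1),M(t)]$ for some $t\in I_v\cap(\theta+\mathbb Z)$. For large $v$, all the latter intervals lie in $(0,u_{2dT}]$. Summing over these $t$, we have
$$
\sharp\mathcal P_\theta\le C\sum_t(1+D(t)),\qquad\sum_t\Delta(t)\le\sum_{p\in\mathcal P_\theta}\sharp\mathcal R_p .
$$
The second inequality holds because each new maximum over cubes is a record in our ordering of the sites. Apply Lemma A.7, integrate over $\theta$ and use Jensen's inequality. This gives
$$
\int_{I_v}\Delta(t)\,dt\le C\sqrt\delta\,v .
$$

Thus $\Delta$ is also uniformly integrable, and $v^{-1}\int_v^{2v}\Delta(t)\,dt\to d\log2$. Adding over dyadic intervals yields $\int_1^v\Delta(t)\,dt\sim vd\log2$. This integral lies between $N(2^{v-1})$ and $N(2^v)$, which proves the theorem. ∎

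## Appendix B: Proofs for Section 3

**Proof of Example 3.1:** The sequence $r_n$, $n\ge0$, is convex and decreases to zero, so it is a covariance by Pólya's criterion. Proposition 1.1(ii) applies, and $a_n\sqrt{r_n}\to\infty$. Therefore
$$
\sup_xP(|M_n-x|\le1/a_n)\to0.\tag{13}
$$

(i) For any nonrandom $b_k$, the logarithmic average of $1_{\{0<a_k(M_k-b_k)\le1\}}$ has mean tending to zero, by (13). Hence (1) cannot hold at both $x=0$ and $x=1$.

(ii) Let $f=(1-\gamma_1)_+|\ell_{1,2}-\ell_{2,2}|$, where $\ell_{j,2}$ is the second coordinate of $\ell_j$. Then $Ef(\Pi)>0$. If $f(\Pi_{\mathbf k})>0$, two different rows have maxima within $1/a_{\mathbf k}$ of each other. By (13) and the independence of the rows, $Ef(\Pi_{\mathbf k})\to0$ as $k_1\to\infty$ with $k_2$ fixed. So the mean of the left side of (3) tends to zero if $n_2\to\infty$ slowly enough relative to $n_1$. ∎

**Proof of Example 3.2:** Let $\zeta_0,\zeta_1,\dots$ be independent smooth stationary normal processes on $\mathbb R$, centered and with covariance $e^{-t^2/2}$. Put $\sigma_s^2=2^{-s-1}$ and
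$$
X_i=\sum_{s\ge0}\sigma_s\zeta_s(i/n_s).
$$
The covariance decreases to zero for any choice of the positive integers $n_s$.

Take $n_0=1$, and choose $n_s\ge2^sn_{s-1}$ inductively as follows. Divide $\{1,\dots,n_s\}$ into $s$ intervals whose lengths differ by at most one. The sum of the components with index below $s$ has summable covariance. By Proposition 1.1(i), we can take $n_s$ so large that its maxima over these intervals differ by at most $\sigma_s/s$, with probability at least $1-1/s$.

The components with index above $s$ have total expected oscillation $O(2^{-s}\sigma_s)$ on $[1,n_s]$. So the maximum of $X_i$ over the $l$th interval is
$$
C_s+\sigma_s\big(\zeta_s(l/s)+o_P(1)\big),
$$
uniformly in $l$, where the random variable $C_s$ does not depend on $l$.

The event that $\zeta_s'>0$ on $[0,1]$ has a probability that does not depend on $s$. This probability is positive, because $e^{-(t-2)^2/2}$ belongs to the Cameron–Martin space. Hence every limit law of $L^{(1)}_{n_s}/n_s$ has an atom at $1$. On the other hand, taking expectations in Theorem 2.1 shows that the only possible limit of the full sequence is uniform. ∎

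**Proof of Example 3.3:** Let the blocks $I_s=(2^{s-1},2^s]$ be independent. For even $s$, take independent variables on $I_s$. For odd $s$, take variables with common correlation $\rho=\rho_{2^s}$. The stated bound on the covariances holds.

Fix $m$, let $s$ be odd, and put $b=b_{2^s}\asymp\sqrt s$. The $m$ largest values on $I_{s-1}$ are $b+O_P(s^{-1/2})$. The maximum on $I_s$ is
$$
\sqrt{1-\rho}\,b+O_P(s^{-1/2}+\sqrt\rho).
$$
Since $\rho s\to\infty$, this maximum lies below all $m$ of those values with probability tending to one.

Consider $k\in(2^{s+1}/3,2^s]$ with $s$ odd. With probability tending to one, none of the $m$ largest values among $X_1,\dots,X_k$ is located in $(3k/4,k]$. These $k$ have logarithmic density $\log(3/2)/\log4$, whatever the value of $m$. But (3) would give this event the limiting frequency $(3/4)^m$, which is smaller when $m$ is large. ∎

## References

Berkes, I., Csáki, E. (2001). A universal result in almost sure central limit theory. *Stoch. Process. Appl.*, 94, 105–134.

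Berkes, I., Dehling, H., Móri, T. F. (1991). Counterexamples related to the a.s. central limit theorem. *Studia Sci. Math. Hungar.*, 26, 153–164.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 35, 502–516.

Biskup, M., Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.*, 345, 271–304.

Brosamler, G. A. (1988). An almost everywhere central limit theorem. *Math. Proc. Camb. Phil. Soc.*, 104, 561–574.

Chen, S., Lin, Z. (2006). Almost sure max-limits for nonstationary Gaussian sequence. *Statist. Probab. Lett.*, 76, 1175–1184.

Cheng, S., Peng, L., Qi, Y. (1998). Almost sure convergence in extreme value theory. *Math. Nachr.*, 190, 43–50.

Choi, H. (2010). Almost sure limit theorem for stationary Gaussian random fields. *J. Korean Statist. Soc.*, 39.

Csáki, E., Gonchigdanzan, K. (2002). Almost sure limit theorems for the maximum of stationary Gaussian sequences. *Statist. Probab. Lett.*, 58, 195–203.

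Fahrner, I., Stadtmüller, U. (1998). On almost sure max-limit theorems. *Statist. Probab. Lett.*, 37, 229–236.

Haiman, G., Puri, M. L. (1993). A strong invariance principle concerning the $J$-upper order statistics for stationary Gaussian sequences. *Ann. Probab.*, 21, 86–135.

Ho, H.-C., McCormick, W. P. (1999). Asymptotic distribution of sum and maximum for Gaussian processes. *J. Appl. Probab.*, 36, 1031–1044.

Hochman, M., Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Ann. of Math.*, 175, 1001–1059.

Li, J., Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

Liggett, T. M. (1978). Random invariant measures for Markov chains, and independent particle systems. *Z. Wahrsch. Verw. Gebiete*, 45, 297–313.

Lin, F. (2009). An almost sure limit theorem for the maxima of strongly dependent Gaussian sequences. *Electron. Commun. Probab.*, 14, 224–231.

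McCormick, W. P. (1980). Weak convergence for the maxima of stationary Gaussian processes using random normalization. *Ann. Probab.*, 8, 483–497.

Mittal, Y., Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stoch. Process. Appl.*, 3, 1–18.

Mittal, Y., Ylvisaker, D. (1976). Strong laws for the maxima of stationary Gaussian processes. *Ann. Probab.*, 4, 357–371.

Pereira, L., Tan, Z. (2017). Almost sure convergence for the maximum of nonstationary random fields. *J. Theoret. Probab.*, 30; arXiv:1504.06735.

Pickands, J. (1967). Maxima of stationary Gaussian processes. *Z. Wahrsch. Verw. Gebiete*, 7, 190–223.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 8, 7–13.

Schatte, P. (1988). On strong versions of the central limit theorem. *Math. Nachr.*, 137, 249–256.

Tan, Z., Wang, Y. (2014). Almost sure asymptotics for extremes of non-stationary Gaussian random fields. *Chinese Ann. Math. Ser. B*, 35, 125–138.

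Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.*, 73, 812–815.

Zheng, S., Tan, Z. (2023). On the maxima of nonstationary random fields subject to missing observations. arXiv:2306.13857.
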